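# Nonlinear Confounding with Log-Concave Regressors: The Worst-Case Variance Inflation Is $d+1+o(1)$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li (1997) controls overlinearization, least squares bias and information loss by a measure $\kappa$ of nonlinearity among the regressors. For general designs $\kappa$ can approach one. This article asks how large it can be when the regressors have a log-concave density. Let $R_d$ be the supremum of $(1-\kappa)^{-1}$ over all such designs, in all dimensions, and over all choices of $d$ indices. Equivalently, $R_d$ is the worst ratio of the best linear prediction error to the best prediction error when one variable is predicted from $d$ others under a jointly log-concave density. Independent exponential regressors give $R_d\ge d+1$. We prove that $R_d<d+8/5$ for every $d$, and that $R_d-(d+1)$ tends to zero faster than any power of $1/d$. Exact equality is left open.

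*AMS subject classifications.* 62J20, 60E15, 52A40.

*Key words and phrases.* Information loss, linearity condition, localization, log-concavity, moment map, nonlinear confounding, overlinearization.

## 1. Introduction

Suppose a response depends on a $p$-dimensional regressor $\mathbf x$ through $d<p$ indices:

$$y=f(B'\mathbf x,\varepsilon),\tag{1.1}$$

where $B$ is a $p\times d$ matrix of rank $d$. When $E(\mathbf x\mid B'\mathbf x)$ is curved, a change in the link $f$ can imitate a change in $B$. Li (1997) calls this *nonlinear confounding* and measures it by a number $\kappa_B\in[0,1]$. For one index he proves that $\kappa_B$ bounds the share of the link's nonlinearity that a linear fit conceals. It also gives the largest relative loss of Fisher information about the index direction.

These bounds carry no information when $\kappa_B$ is near one, and $B$ is unknown. It is therefore useful to know the worst value over all directions for a broad class of designs. We consider log-concave densities. They include normal laws, uniform laws on convex regions, and products of exponential or logistic laws.

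### 1.1. A bivariate example

EXAMPLE 1.1. Let $x_1,x_2$ be independent standard exponential variables, and put $u=x_1-x_2$ and $v=x_1+x_2$. Then

$$v=|u|+2\min(x_1,x_2),$$

where the last term is standard exponential and independent of $u$. As $u$ and $v$ are uncorrelated, linear prediction of $v$ from $u$ has mean squared error 2. The conditional mean $|u|+1$ has error 1. Hence $\kappa=1/2$.

If $E(y\mid\mathbf x)=\max(u,0)$, the least squares slope is $(3/4,-1/4)'$, although the true direction is $(1,-1)'$. The linear fit absorbs exactly half of the nonlinear variation of the link.

### 1.2. Several indices

EXAMPLE 1.2. Let $x_0,\dots,x_d$ be independent standard exponential variables. Take the indices $x_j-x_0$, $1\le j\le d$, and put $v=\sum_jx_j$. By lack of memory, $(d+1)\min_jx_j$ is standard exponential and independent of the indices. It differs from $v$ by a function of the indices, so the conditional variance of $v$ is 1.

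On the other hand, $v$ has variance $d+1$ and is uncorrelated with each index. Thus $\kappa_B=d/(d+1)$.

Independence of the regressors therefore gives little protection when there are many indices. Our main result is that no log-concave design, however dependent and however large $p$ may be, does appreciably worse than this example.

### 1.3. Section outlines

Section 2 states the theorem. Section 3 reduces the problem to exponential densities on polytopes that satisfy an extremal condition on each facet. Section 4 gives an inequality for such polytopes and deduces the bound for every $d$. Section 5 returns to regression, and Section 6 concludes. The longer proofs are in the Appendix.

### 1.4. Background

The consistency theorems of Brillinger (1983) and Li and Duan (1989) rest on linearity of $E(\mathbf x\mid\beta'\mathbf x)$. Requiring it for every $\beta$ amounts to elliptical symmetry [Eaton (1986)]. Hall and Li (1993), Leeb (2013) and Steinberger and Leeb (2018) establish approximate linearity for most directions when $p$ is large. Those results do not cover the worst direction.

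One special case of our problem is known. Let $u\in\mathbb R^d$ have log-concave density $e^{-V}$, and let $v-V(u)$ be an independent standard exponential variable. The ratio of the two prediction errors is then at most $1+\operatorname{var}V(u)$. This is at most $d+1$ by the sharp varentropy inequality, found independently by Nguyen and by Wang; see Fradelizi, Madiman and Wang (2016). Theorem 2.1 extends this bound, up to its small additive error, to every log-concave pair $(u,v)$.

Two ideas are borrowed.

- The reduction in Lemma 3.1 follows the extreme point approach to localization of Fradelizi and Guédon (2006).
- The operator identity and the tensor calculation in Section A.2 adapt those in the proof of the logarithmic Brunn–Minkowski inequality by OpenAI (2026). The remainder in that calculation is also studied by Liu, Sun and Xiong (2026) and Han and Zhu (2026).

We prove the versions needed here. The precise constants come from a lower bound on that remainder and from the facet conditions of Lemma 3.2.

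## 2. The largest value of the $\kappa$ measure

For a random vector $z=(u,v)\in\mathbb R^d\times\mathbb R$, write

$$L=\min_{a\ \mathrm{affine}}E(v-a(u))^2,\qquad e=v-E(v\mid u),\qquad s=Ee^2.\tag{2.1}$$

Li's measure [Definition 2.2 and Remark 2.5 of Li (1997)] is

$$\kappa_B=\max\,(1-s/L),$$

where $u=B'\mathbf x$, $v=\mathbf v'\mathbf x$, and $\mathbf v$ ranges over vectors outside the column space of $B$.

DEFINITION 2.1. The *worst-case variance inflation* $R_d$ is the supremum of $(1-\kappa_B)^{-1}$ over all $p>d$, all log-concave densities on $\mathbb R^p$, and all $B$ of rank $d$.

Linear images preserve log-concavity. Hence $R_d$ is also the supremum of $L/s$ over log-concave densities on $\mathbb R^n$, where from now on $n=d+1$.

THEOREM 2.1. (i) *For every $d\ge1$,*

$$d+1\le R_d<d+\tfrac85.$$

(ii) *For every $k>0$ there is a $d_0(k)$ such that $R_d\le d+1+d^{-k}$ whenever $d\ge d_0(k)$.*

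The lower bound is Example 1.2. The upper bound in (i) is proved in Section 4, and (ii) in Section A.3.

REMARK 2.1. Some restriction on the design is needed. In Example 1.1 of Li (1997), the regressors are uniform on a band around a logarithmic curve, and $\kappa\to1$ as the band narrows.

## 3. Least favorable designs

Call a law *log-affine* if its density is proportional to $e^{-\ell(z)}1_K(z)$, with $\ell$ linear and $K$ a convex body. Polytopes are always bounded.

LEMMA 3.1. *Let $C\ge1$. If $L\le Cs$ for every log-affine law on a polytope in $\mathbb R^n$, then $L\le Cs$ for every log-concave density on $\mathbb R^n$.*

The proof is in Section A.1.

Apply an affine map to $u$, and replace $v$ by its linear regression residual divided by $\sqrt L$. This preserves $L/s$ and makes the law *isotropic*: $Ez=0$ and $Ezz'=I$. In particular, $L=1$.

For an isotropic log-affine law with density $f$ on a polytope, write

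$$K=\{z:a_F'z\le1\text{ for every facet }F\}.$$

Let $\theta$ be the last coordinate vector, so that $v=\theta'z$. On each facet $F$ define

$$a=a_F,\qquad b=a_F'\theta,\qquad dm=f\,dS/|a_F|,$$

where $dS$ is surface measure. For a Lipschitz vector field $\Phi$, the divergence theorem reads

$$\int a'\Phi\,dm=E(\operatorname{div}\Phi-\Phi'\nabla\ell).\tag{3.1}$$

Given $u$, the variable $v$ has a truncated exponential or uniform law on a chord of $K$. The endpoints of the chord are piecewise affine in $u$, so $e$ is Lipschitz.

LEMMA 3.2. *If $1\le C<R_d$, there is an isotropic log-affine law on a polytope in $\mathbb R^n$ such that $s<1/C$ and*

$$C\int_Fe^2\,dm\le\int_Fv^2\,dm\qquad\text{for every facet }F.\tag{3.2}$$

PROOF. Lemma 3.1 supplies a polytope $K_0$ and a linear function $\ell$ for which $L>Cs$. Consider the sets $K$ obtained by translating the facet hyperplanes of $K_0$ inward, and put

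$$\mathcal G(K)=\inf_{a\ \mathrm{affine}}\int_K(v-a(u))^2e^{-\ell}\,dz-C\inf_h\int_K(v-h(u))^2e^{-\ell}\,dz.$$

The translations may be restricted to a compact set. The first term is upper semicontinuous in them. The second is continuous, since we may assume $|h|\le\max_{K_0}|v|$. Therefore $\mathcal G$ has a maximizer $K$. As $\mathcal G(K)\ge\mathcal G(K_0)>0$, the set $K$ has positive volume and satisfies $L>Cs$.

Let $r$ be the linear regression residual for $K$, and move a facet $F$ inward by $t$. The first infimum is a smooth function of the moments, and it decreases by $t\int_Fr^2e^{-\ell}dS+o(t)$. Keeping $h=E(v\mid u)$ fixed shows that the second infimum decreases by at least $t\int_Fe^2e^{-\ell}dS+o(t)$. Maximality gives $\int_F(r^2-Ce^2)e^{-\ell}dS\ge0$. After standardization this is (3.2). □

## 4. An information inequality at the boundary

For an isotropic log-affine law on a polytope, define

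$$J=\int b^2\,dm,\qquad D=2-E(\ell v^2).$$

For uniform laws, $J$ is a normalization of the geometric Fisher information of Lutwak, Yang and Zhang (2002). Taking $\Phi=e\theta$ and $\Phi=v^2z$ in (3.1) gives

$$\int eb\,dm=1,\qquad\int v^2\,dm=n+D.\tag{4.1}$$

In particular, $n+D>0$.

THEOREM 4.1. *Every isotropic log-affine law on a polytope in $\mathbb R^n$ satisfies*

$$J\le1-\frac{D^2}{2n+2+D}.\tag{4.2}$$

The proof is in Section A.2. The subtracted term is needed because we have no dimension-free bound on $D$.

PROOF OF THEOREM 2.1(i). Let $n<C<R_d$; if there is no such $C$, we are done. Take the law in Lemma 3.2. By (4.1), the Cauchy–Schwarz inequality and (3.2),

$$1\le J\int e^2\,dm\le J(n+D)/C.$$

Inserting (4.2), we obtain

$$C\le(n+D)\Bigl(1-\frac{D^2}{2n+2+D}\Bigr)=n+D(2-D)\frac{n+1+D}{2n+2+D}.\tag{4.3}$$

Since $C>n$, this forces $0<D<2$. On that interval the last fraction is at most $\frac12+D/(4n+4)$, while $D(2-D)\le1$ and $D^2(2-D)\le32/27$. Letting $C\uparrow R_d$ and using $n\ge2$ gives

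$$R_d\le n+\frac12+\frac{8}{27(n+1)}<n+\frac35.\qquad\square$$

The proof of (ii) exploits near-equality in this argument. If $C>n$, then $e$ is close to $b$, and so is nearly constant on each facet. Condition (3.2) then forces most conditional laws to be almost untruncated exponentials. We show that the remaining truncation costs more in the Cauchy–Schwarz step than it can gain.

## 5. Overlinearization and information loss

Let $E(y\mid\mathbf x)=g(\beta'\mathbf x)$ be square integrable and nonlinear, and let $h$ be its residual after linear regression on $\beta'\mathbf x$. Li's overlinearization ratio $OL$ is the fraction of $\operatorname{var}h$ explained by linear regression on all of $\mathbf x$. Let $\rho$ be the correlation between $\beta'\mathbf x$ and the least squares fit. For general $B$, let $\mathbf r$ be the residual of $\mathbf x$ after linear regression on $B'\mathbf x$.

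COROLLARY 5.1. *Suppose $\mathbf x$ has a log-concave density.*

(a) *For every $B$ of rank $d$,*

$$\operatorname{cov}\bigl(\mathbf x-E(\mathbf x\mid B'\mathbf x)\bigr)\succeq(d+\tfrac85)^{-1}\operatorname{cov}(\mathbf r).$$

*The number $d+\frac85$ cannot be replaced by one below $d+1$.*

(b) *For one index, $OL<8/13$. The value $1/2$ is attained.*

(c) *For one index, if $\operatorname{var}h\le\delta\operatorname{var}g(\beta'\mathbf x)$ with $0<\delta<1$, then $1-\rho^2<8\delta/(13-5\delta)$. The value $\delta/(2-\delta)$ is attained.*

PROOF. Part (a) restates Theorem 2.1(i). Theorems 4.1 and 4.2 of Li (1997) give

$$OL\le\kappa_\beta,\qquad1-\rho^2\le\frac{\delta\kappa_\beta}{1-\delta+\delta\kappa_\beta},$$

and we have $\kappa_\beta\le1-1/R_1<8/13$. For attainment, use Example 1.1 with $g(u)=cu+|u|$ and $\delta=1/(2c^2+1)$. The least squares fit is $cu+v/2$. Hence $OL=1/2$ and $1-\rho^2=1/(4c^2+1)=\delta/(2-\delta)$. □

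For $d=1$ and normal errors, the two covariance matrices in (a), divided by the error variance, are the information matrices compared in Section 6.2 of Li (1997). Thus, with log-concave regressors, treating a linear link as unknown retains at least $5/13$ of the information about the index direction. In Example 1.1 it retains exactly one half.

REMARK 5.1. Li's weighted measure is the ordinary $\kappa$ measure of the design reweighted by $w(\beta'\mathbf x)$. The bound $\kappa<8/13$ therefore also holds for log-concave weights with $0<Ew<\infty$. These include the weights $\dot g_0^2$ of his Section 6.3 when $g_0$ is the logistic or normal distribution function.

## 6. Conclusion

For log-concave regressors we have found the following.

1. *Severity.* With $d$ indices, nonlinear confounding inflates variance by a factor below $d+8/5$, regardless of the number of regressors.
2. *Limits to improvement.* Independent exponential regressors attain $d+1$. Any excess over this value vanishes faster than every power of $1/d$.
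3. *One index.* The supremum of $\kappa$ lies in $[1/2,8/13)$.

We conjecture that $R_d=d+1$ for every $d$, but the present arguments do not establish this equality.

## APPENDIX

### A.1. Proof of Lemma 3.1

We use induction on $n$. For $n=1$ there is nothing to condition on, and $L=s$. The hypothesis in dimension $n$ implies the hypothesis in lower dimensions, because adjoining independent uniform coordinates to $u$ changes neither $L$ nor $s$.

Fix a closed ball, a bounded continuous function $h$, and $\gamma>0$. Let $\chi_j$ be continuous functions on the ball, bounded by one, with dense linear span. Put

$$\mathcal F(\mu)=L(\mu)-C\int(v-h(u))^2d\mu+\gamma\sum_{j\ge1}2^{-j}\Bigl(\int\chi_j\,d\mu\Bigr)^2.$$

The log-concave probability measures on the ball form a weakly compact set, and each has a log-concave density on its affine hull [Borell (1974)]. Since $\mathcal F$ is upper semicontinuous, it has a maximizer $\mu$ in this set. We claim that

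$$L(\mu)\le C\int(v-h(u))^2d\mu.\tag{A.1.1}$$

Suppose first that the affine hull is a proper subspace. If it contains no line in direction $\theta$, then $v$ is affine in $u$ and $L(\mu)=0$. Otherwise (A.1.1) follows by induction.

Now suppose that $\mu$ has a density $e^{-V}$ on $\mathbb R^n$, with $V$ not affine on the support. The functions $1,z_1,\dots,z_n,V$ then span a space of dimension $n+2$. Let $r$ be the linear regression residual. There is a nonzero $\phi=cV+a(z)$, with $c\ge0$ and $a$ affine, that satisfies the $n+1$ equations

$$E\phi=0,\qquad E(\phi r)=0,\qquad E(\phi ru)=0.$$

The function $\phi$ is bounded below and has moments of all orders.

Let $\mu_t$ have density proportional to $\exp(-V+t\phi-t^2\phi^2/2)$ on the support of $\mu$. The exponent is jointly concave in $(V,a)$. Its derivative in $V$ is $-1+tc-t^2c\phi$, which is negative for small $|t|$. Hence $\mu_t$ is log-concave for small $t$ of either sign.

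The difference $e^{x-x^2/2}-1-x$ is $O(|x|^3)$ uniformly on $\mathbb R$. Therefore $\mu_t=(1+t\phi)\mu+O(|t|^3)$ in total variation. Under $(1+t\phi)\mu$ the normal equations for linear regression have the same solution as under $\mu$. It follows that $L(\mu_t)=L(\mu)+tE(\phi r^2)+O(|t|^3)$, and so

$$\tfrac12\{\mathcal F(\mu_t)+\mathcal F(\mu_{-t})\}=\mathcal F(\mu)+\gamma t^2\sum_j2^{-j}(E\chi_j\phi)^2+O(|t|^3).$$

The sum is positive, contradicting maximality. Thus $\mu$ is log-affine. Approximating its support by polytopes proves (A.1.1).

Consequently $\mathcal F\le\gamma$ for every log-concave law on the ball. Let $\gamma\to0$, and then let the ball grow. This gives $L\le CE(v-h(u))^2$ for every log-concave density. Taking the infimum over $h$ completes the proof. □

### A.2. Proof of Theorem 4.1

A small generic translation of the facets makes $K$ simple, meaning that each vertex lies on exactly $n$ facets. After restandardization, $J$ and $D$ vary continuously. We may therefore assume that $K$ is simple.

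Put $t_F=1-a_F'z$. "Smooth" will mean smooth up to the boundary of $K$, and repeated indices are summed. Write $\delta_i=-\partial_i+\partial_i\ell$ and $\delta\Phi=\delta_i\Phi^i$; on matrices, $\delta$ acts row by row. Since $\ell$ is linear, $\delta_i$ commutes with $\partial_j$. By (3.1),

$$E(\chi\,\delta\Phi)=E(\Phi'\nabla\chi)-\int\chi\,a'\Phi\,dm.\tag{A.2.1}$$

*Step 1: The moment map.* We use Theorem 1.6 and Proposition 2.9 of Legendre (2016), which extend the existence theorem of Wang and Zhu (2004) to arbitrary simple polytopes. Our potential is twice hers. Since $Ez=0$, there is a convex function $\psi$ such that $\psi-\sum_Ft_F\log t_F$ is smooth and

$$\log\det\nabla^2\psi=z'\nabla\psi-\psi-\ell+\text{constant}.\tag{A.2.2}$$

The matrix $\tau=(\nabla^2\psi)^{-1}$ is smooth. On the relative interior of each face it is positive definite modulo the normals of that face. On a facet $F$, $\tau a_F=0$ and $\nabla(a_F'\tau a_F)=\nabla t_F$.

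It follows that $\tau a_F=t_Fo_F$ for a smooth vector field $o_F$. On $F$ we have $a_F'o_F=1$, and $a_F'o_G=0$ for $G\ne F$.

Differentiating (A.2.2) gives $\delta\tau=z$; this is the Stein kernel of Fathi (2019). Hence $E\tau=Ezz'=I$. We also use repeatedly that

$$\tau^{ik}\partial_k\tau^{jl}\quad\text{is symmetric in }i,j,l.\tag{A.2.3}$$

Define $A\phi=\delta(\tau\nabla\phi)=z'\nabla\phi-\operatorname{tr}(\tau\nabla^2\phi)$. For a function $\phi$, put $\Lambda=\tau\nabla^2\phi$ and $M=\Lambda\tau$. By (A.2.3), $\tau^{ki}\partial_i\Lambda^j_k=(\tau\nabla\operatorname{tr}\Lambda)^j$. Therefore

$$\delta M=\Lambda z-\tau\nabla\operatorname{tr}\Lambda=\tau\nabla(A-1)\phi.\tag{A.2.4}$$

*Step 2: Solvability.* We claim that if $h$ is smooth and $E(hz)=0$, then $(A-1)\phi=h$ has a smooth solution.

Near a point lying on exactly $q$ facets, choose affine coordinates $t_1,\dots,t_n$ whose first $q$ members are the corresponding $t_F$. The boundary conditions give

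$$-A=\sum_{i\le q}(t_i\partial_i^2+\partial_i)+A_1.$$

Here $A_1$ is a second order expression, with smooth coefficients, in $t_i\partial_i$ $(i\le q)$ and $\partial_j$ $(j>q)$. Its block in the latter derivatives is positive definite at the point.

Substitute $t_i=|w_i|^2$, with $w_i\in\mathbb R^2$, for $i\le q$. Then $t_i\partial_i^2+\partial_i$ becomes $\frac14\Delta_{w_i}$ and $t_i\partial_i$ becomes $\frac12w_i'\nabla_{w_i}$. Thus $A$ lifts to a smooth elliptic operator near the point, invariant under rotation of each $w_i$. The form $E(\phi^2+\nabla\phi'\tau\nabla\phi)$ is locally equivalent to the squared $H^1$ norm of the lift.

Rellich's theorem now gives the Fredholm alternative for $A-1$. Weak solutions have smooth lifts by elliptic regularity. They are smooth in the $t_i$ by the theorem of Whitney (1943) on even functions.

Finally, if $A\phi=\phi$, then $\delta M=0$. By (A.2.1), $E\operatorname{tr}(M\nabla^2\phi)=0$, so $\nabla^2\phi=0$. The kernel of $A-1$ thus consists of the linear functions, and the claim follows.

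*Step 3: Choice of $\phi$.* Let $b_F=a_F'\theta$ and $\phi_0=\sum_Fb_Ft_F\log t_F$. Then $\tau\nabla^2\phi_0=\sum_Fb_Fo_Fa_F'$ is smooth. Both $(A-1)\phi_0$ and $\theta'\nabla\psi$ equal $-\sum_Fb_F\log t_F$ plus a smooth function. Hence

$$h=\theta'\nabla\psi-v-(A-1)\phi_0$$

is smooth. With $M_0=\tau\nabla^2\phi_0\,\tau$, we have

$$E(hz)=E(\tau\nabla h)=E(\theta-\tau\theta-\delta M_0)=0.$$

Add the solution from Step 2 to $\phi_0$, and call the sum $\phi$. Its matrices $\Lambda$ and $M$ are smooth, and with $\xi=\tau\theta$ they satisfy

$$\delta M=\theta-\xi,\qquad Ma_F=t_F\Lambda o_F,\qquad a_F'\Lambda=b_Fa_F'\ \text{ on }F.\tag{A.2.5}$$

*Step 4: A sum of squares.* Put $N^i_j=-\partial_j\xi^i$. The field $\xi$ is tangent to the facets, and $\delta\xi=v$. Two applications of (A.2.1) give

$$1=E(\delta\xi)^2=E(\xi^j\delta_i\partial_j\xi^i)=E\operatorname{tr}N^2.$$

The second boundary term vanishes because it is a tangential derivative of $a_F'\xi$, which is zero on $F$.

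Next, $N^k_j=\delta_i\partial_jM^{ki}$, and $\partial_j(Ma_F)=-(a_F)_j\Lambda o_F$ on $F$. Since $a_F'\Lambda^2o_F=b_F^2$ on $F$, (A.2.1) gives

$$E\operatorname{tr}(\Lambda N)=J+EQ_1,\qquad Q_1=\partial_i\Lambda^j_k\,\partial_jM^{ki}.$$

The field $\Phi^i=(\Lambda^2)^j_k\,\partial_j\tau^{ik}$ satisfies $a'\Phi=-b^2$ on the boundary and $\delta\Phi=\operatorname{tr}\Lambda^2-Q_2$ inside. Hence

$$E\operatorname{tr}\Lambda^2=J+EQ_2,\qquad Q_2=\partial_i(\Lambda^2)^j_k\,\partial_j\tau^{ik}.$$

Combining the three identities,

$$1-J=E\operatorname{tr}(N-\Lambda)^2+E(2Q_1-Q_2).$$

The integrands are invariant under linear changes of coordinates. At an interior point choose coordinates in which $\tau=I$ and $\nabla^2\phi=\operatorname{diag}(\gamma_1,\dots,\gamma_n)$. Then $N$ is symmetric by (A.2.3). Set

$$G_{kij}=\partial_i\Lambda^j_k=\phi_{ijk}-\gamma_k\psi_{ijk},\qquad P_{kij}=G_{kij}+G_{ikj},$$

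with no summation on $k$. As $G_{kij}$ is symmetric in $i,j$,

$$Q_1=\sum G_{kij}\{\phi_{ijk}-(\gamma_k+\gamma_i)\psi_{ijk}\},\qquad Q_2=-\sum G_{kij}(\gamma_k+\gamma_i)\psi_{ijk}.$$

Thus $2Q_1-Q_2=\sum G_{kij}P_{kij}=\frac12|P|^2$. With all norms computed in these coordinates,

$$1-J=E|N-\Lambda|^2+\tfrac12E|P|^2.\tag{A.2.6}$$

*Step 5: The remainder.* Let $W_k=\sum_iP_{kii}=\partial_i\Lambda^i_k+\partial_k\operatorname{tr}\Lambda$. Since $\delta(\tau\nabla\ell)=\ell$, we have $E(v\,\xi'\nabla\ell)=\frac12E(\ell v^2)=1-D/2$. Using (A.2.1) and (A.2.5), we find

$$\begin{aligned}
E(v\operatorname{tr}N)&=E\{v(v-\xi'\nabla\ell)\}=D/2,\\
E(\xi'\nabla\operatorname{tr}\Lambda)&=E(v\operatorname{tr}\Lambda),\\
E(\xi^k\partial_i\Lambda^i_k)&=E(\theta'M\nabla\ell)+E\operatorname{tr}(\Lambda N),\\
E(\theta'M\nabla\ell)&=E\{v(\theta-\xi)'\nabla\ell\}=D/2-1.
\end{aligned}$$

Together these give

$$E\operatorname{tr}\{(N-\Lambda)(vI+N)\}+E(\xi'W)=D.$$

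Now $E|vI+N|^2=n+D+1$. Since $P$ is symmetric in its first two indices,

$$(\xi'W)^2\le\tfrac12|P|^2\,(n+1)|\xi|^2,$$

and $E|\xi|^2=E(\theta'\tau\theta)=1$. The Cauchy–Schwarz inequality and (A.2.6) yield $D^2\le(1-J)(2n+2+D)$. □

### A.3. Proof of Theorem 2.1(ii)

Fix $k$, and suppose that $R_d>n+n^{-k}$. We derive a contradiction for large $n$. Constants $c$ may depend on $k$ and may change from line to line. A term is *negligible* if it is $O(n^{-k-2})$. Put $T=n^{1/100}$.

We use three standard facts about a log-concave density $f$ on $\mathbb R^n$.

- $\operatorname{var}\log f(z)\le n$ [Fradelizi, Madiman and Wang (2016)].
- $P\{|\log f(z)-E\log f(z)|\ge t\sqrt n\}\le3e^{-t^2/16}$ for $0\le t\le2\sqrt n$ [Bobkov and Madiman (2011)].
- An affine function, or a nonnegative concave function, has $L^j$ norm at most $c_j$ times its $L^2$ norm, with $c_j$ independent of the dimension. For the latter, the tail probability is log-concave by Prékopa's theorem, which gives the moment comparison.

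*Step 1: Near-equality.* Choose $C\in(n+n^{-k},R_d)$ with $R_d/C\le1+n^{-k-3}$, and take the law in Lemma 3.2. Then $1/R_d\le s<1/C$. Part (i) gives $1/(n+1)<s<1/n$, and (4.3) gives $0<D<2$.

Reflect $v$ if necessary so that $\lambda=\theta'\nabla\ell\ge0$. Call a facet *upper* if $b>0$ and *lower* if $b<0$. On the boundary we have $eb\ge0$. Put

$$X=|e|/\sqrt s,\qquad Y=|b|/\sqrt s,\qquad H=2-E(\ell e^2)/s.$$

Then $Y$ is constant on each facet, and (3.2) implies

$$\int_FX^2dm\le(1+n^{-k-3})\int_Fv^2dm.\tag{A.3.1}$$

The function $z'\nabla e-e$ depends only on $u$. Taking $\Phi=e^2z$ in (3.1) therefore gives $\int X^2dm=n+H$. Since $\int XY\,dm=1/s$ and $\int Y^2dm=J/s\le1/s$,

$$0\le\int(X-Y)^2dm\le n+H-1/s.$$

Together with (A.3.1) and (4.1), this shows that

$$n^{-k}<H\le3,\qquad\int(X-Y)^2dm\le H.\tag{A.3.2}$$

Let $\sigma^2=\operatorname{var}(v\mid u)$ and $\Delta=E(2e^2-\lambda e^3)/s$. Conditioning on $u$ gives

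$$H=\Delta-E(\ell\sigma^2)/s.\tag{A.3.3}$$

Taking $\Phi=(e^3/s-v^2e)\theta$ in (3.1) gives

$$\Gamma:=s\int(X^2-v^2)XY\,dm=(1-s)\Delta+2\lambda E(v\sigma^2).\tag{A.3.4}$$

*Step 2: An upper bound for $\Gamma$.* For each fixed positive integer $j$,

$$\int v^{2j}dm=E\{(n+2j-\ell)v^{2j}\}=O(n).$$

Let $w(u)$ be the chord length, a concave function, and put $\omega=\lambda w$. On a lower facet,

$$|e|=\lambda^{-1}\{1-\omega/(e^\omega-1)\},$$

read as $w/2$ when $\lambda=0$. This is a concave increasing function of $w$. On an upper facet, $w/2\le|e|\le w$. Moment comparison on each facet, followed by (A.3.1) and Jensen's inequality, gives $\int_{b\ne0}X^{2j}dm=O(n)$.

Also $\int Y^2dm\le n+1$. By the Markov and Cauchy–Schwarz inequalities, points with $X>T$ or $|v|>T$ contribute negligibly to the boundary integrals below. We discard them when making pointwise estimates.

Where $Y>2T$ and $X\le T$, we have $X^3Y\le2T^2(X-Y)^2$. On the other facets, let $Z\in[0,2T]$ be any function that is constant on each facet. By (A.3.1), the integral of $s(X^2-v^2)ZY$ over them is at most a negligible term. Hence

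$$\Gamma\le s\int_{0<Y\le2T}(X^2-v^2)(X-Z)Y\,dm+cT^2H/n+O(n^{-k-2}).\tag{A.3.5}$$

First take $Z=Y$. Then (A.3.2) and $m(\partial K)=n$ give $\Gamma\le cT^3n^{-1/2}$. A truncated exponential law has $\lambda\sigma\le1$, so $|\lambda E(v\sigma^2)|\le\sqrt s$. By (A.3.4),

$$\Delta\le cn^{-0.47}.\tag{A.3.6}$$

In particular $\lambda>0$, because $\lambda=0$ would give $\Delta=2$.

*Step 3: The conditional laws.* Direct calculation gives

$$\lambda^2\sigma^2=V(\omega):=1-\frac{(\omega/2)^2}{\sinh^2(\omega/2)},\qquad\omega V'=(1-V)\{\omega\coth(\omega/2)-2\}.$$

The conditional third central moment is $-\partial\sigma^2/\partial\lambda$ at fixed $w$. Therefore

$$\lambda^2s=EV,\qquad E(\omega V')=\Delta\,EV.$$

The formulas show that $V\le c\,\omega V'$ for $\omega\le2$. For $\omega\ge1$, both $1-V$ and $\omega^3e^{-\omega}$ are at most $c\,\omega V'$.

Let $S(t)=P(\omega>t)$. From $E(V;\omega\le2)\le c\Delta EV$ and (A.3.6), we get $EV\le2S(2)$ and $S(1)-S(2)\le c\Delta S(2)$. Since $S$ is log-concave and $S(0)=1$,

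$$1-S(1)\le1-S(2)/S(1)\le c\Delta.$$

It follows that

$$E(1-V)\le c\Delta,\qquad n(1-c\Delta)\le\lambda^2\le n+1.\tag{A.3.7}$$

As $Ev=E\ell=0$, we may replace $\sigma^2$ by $-(1-V)/\lambda^2$ in (A.3.3) and (A.3.4). Truncating $|v|$ and $|\ell|/\sqrt n$ at $T$ then yields

$$\Gamma\ge\Delta/2-O(n^{-k-2}),\qquad H\le cT\sqrt n\,\Delta+O(n^{-k-2}).\tag{A.3.8}$$

We also need a sharper tail bound for $v$. Write $\ell=\lambda v+\ell_0(u)$. By isotropy, $E\ell_0^2=E\ell^2-\lambda^2\le cn\Delta$. By (A.3.6) and moment comparison, $P(|\ell_0|>\lambda)$ is smaller than any fixed power of $1/n$. The concentration inequality for $\ell$ now shows that $P(|v|>c_1\sqrt{\log n}-1)$ is below any prescribed power of $1/n$ if the constant $c_1\ge1$ is large enough.

For a Lipschitz cutoff $\chi$, (3.1) gives

$$\int\chi(v)\,dm=E\{(n-\ell)\chi(v)+v\chi'(v)\},$$

which transfers this bound to $m$. Fix $c_1$ so that boundary points with $|v|>c_1\sqrt{\log n}$ also contribute negligibly to (A.3.5).

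*Step 4: A second choice of $Z$.* Put $X_0=1/(\lambda\sqrt s)$, which lies in $[1,2]$. On lower facets,

$$X=X_0-\vartheta(\omega),\qquad\vartheta(\omega)=X_0\,\omega/(e^\omega-1).$$

Let $\omega_0=c_2\sqrt{\log n}$, with $c_2$ a constant to be chosen, and let $\vartheta_0=\vartheta(\omega_0)=n^{-o(1)}$. Call a lower facet *regular* if $|Y-X_0|\le\vartheta_0/2$. Take $Z=X_0$ on regular facets and $Z=Y$ on the others. The integral term in (A.3.5) splits into three parts.

(a) *Regular facets, where $\omega>\omega_0$.* Projected to $u$, the measure $sY\,dm$ on lower facets has density $\lambda\sqrt s/(1-e^{-\omega})$ relative to the law of $u$. Here that density is at most 2. Apart from a negligible term, the contribution is at most

$$c\,c_1^2\log n\;E(\omega e^{-\omega};\,\omega>\omega_0)\le c\,(c_1/c_2)^2\Delta,$$

where $c$ does not depend on $c_2$. Choose $c_2$ to make this at most $\Delta/4$.

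(b) *Regular facets, where $\omega\le\omega_0$.* Here $|X-Y|\ge\vartheta_0/2$, so the integrand is at most $cT^2\vartheta_0^{-2}(X-Y)^2$. By (A.3.2), the contribution is at most $T^3H/n$ for large $n$.

(c) *The union $O$ of the remaining facets.* By the Cauchy–Schwarz inequality, the contribution is at most

$$T^2(sH)^{1/2}\Bigl(s\int_OY^2dm\Bigr)^{1/2}.$$

To bound the last integral, note that $Y^2\le2XY+(X-Y)^2$. The measure $sXY\,dm=eb\,dm$ divides the law of $u$ between the two ends of each chord. The upper end receives the fraction

$$\frac{\omega/(1-e^{-\omega})-1}{e^\omega-1}\le c(1-V).$$

By (A.3.7), the upper facets have mass at most $c\Delta$ under this measure. The lower points with $\omega\le2\omega_0$ have mass at most $c\Delta/\{1-V(2\omega_0)\}\le T\Delta$.

At every other point of $O$ we have $|X-X_0|\le\vartheta_0/4$. Hence $|X-Y|\ge\vartheta_0/4$ and $Y^2\le c\vartheta_0^{-2}(X-Y)^2$. Altogether,

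$$s\int_OY^2dm\le cT(\Delta+H/n).$$

Combining (a)–(c) with (A.3.5) and (A.3.8) gives

$$\Delta/4\le cT^3\{H/n+(\Delta H/n)^{1/2}\}+O(n^{-k-2}).$$

Thus $\Delta\le cT^6H/n+O(n^{-k-2})$. The second inequality in (A.3.8) becomes

$$H\le cT^7n^{-1/2}H+O(n^{-k-1}).$$

Since $T^7n^{-1/2}\to0$, we get $H=O(n^{-k-1})$. This contradicts (A.3.2) for large $n$. □
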